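# Risk, security, and speed in graphical coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security guarantees for networked learning usually describe the infinite-time limit of one algorithm. Which guarantees remain when the operator may use any algorithm, but the agents must decide within a time that does not grow with the network? We study this question in two-convention graphical coordination games, under the static *broad* (imposter) and *focused* (fixed agent) attacks of Paarporn, Alizadeh, and Marden. Our benchmark is a planner who sees the whole network but is not told which attack is under way. We prove that every pair of worst-case expected risks that such a planner can guarantee is attained to within $\varepsilon$, on all graphs, in $\mathrm{poly}(1/\varepsilon)$ synchronous rounds. The agents have memory, and they observe only counts of their neighbors' actions and one public random signal. The signal cannot be removed. If it takes $M$ values, the infimum of the focused risk over bounded-time algorithms is exactly $\frac{2+\alpha_{\rm sys}}{4(1+\alpha_{\rm sys})M}$, where $\alpha_{\rm sys}$ is the payoff gain. We give the entire bounded-time tradeoff in closed form when there is no signal, and for every $M$ when $\alpha_{\rm sys}\ge1$.

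## I. Introduction

An agent in a distributed system rarely knows why a neighbor refuses to change its behavior. The neighbor may be an imposter, in which case it should be ignored. It may also be a real member of the system that has been compromised, in which case coordinating with it is still valuable. A decision rule must be chosen before this ambiguity is resolved.

Paarporn, Alizadeh, and Marden [1] formalized this dilemma in graphical coordination games. In a *broad* attack, every agent receives an imposter neighbor. In a *focused* attack, some real agents are forced to commit to a convention. The operator runs log-linear learning [2], [3] and tunes one parameter, the perceived payoff gain. They found that security against either attack raises the risk from the other, and that randomizing the gain softens the conflict.

That analysis leaves two questions open. First, it covers one family of algorithms, so the tradeoff might be an artifact of the family. Second, it evaluates stochastically stable states, which can take exponentially many steps in the number of agents to reach [4]. We ask what an operator can guarantee with any algorithm, and how much of it can be guaranteed by a deadline that is the same for every network.

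Our first contribution shows that, given a public random signal, decentralization and speed cost arbitrarily little (Theorem 1). Any pair of worst-case risks available to a centralized planner can be approached by anonymous agents that observe only action counts. The number of rounds is independent of the size, degrees, diameter, and spectral gap of the graph.

Our second contribution is the exact value of the signal (Theorem 2 and Corollary 1). Log-linear learning has zero focused risk in the long run, without any signal. In contrast, every bounded-time algorithm without a signal loses more than a quarter of the optimal welfare under some focused attack. A signal with $M$ values divides the unavoidable loss by exactly $M$.

Our third contribution describes the tradeoffs explicitly. We determine the bounded-time tradeoff completely when $M=1$ or $\alpha_{\rm sys}\ge 1$ (Theorem 3). We also show that the randomized gains of [1] are optimal among all planners up to factors of $2$ in broad risk and $2+\alpha_{\rm sys}$ in focused risk (Theorem 4).

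These results extend a line of work on adversarial influence in coordination games [5], [6], which keeps the learning rule fixed. Shah and Marden [7] prove impossibility results for completely uncoupled rules facing one deviant in general games, and Borowski, Marden, and Shamma [8] use a common signal to learn correlated equilibria. Both concern long-run behavior.

The closest bounded-time results come from the theory of local algorithms. For bounded degrees and a single objective, Csóka showed that maximum flow is locally approximable, and that a public random variable adds power and can replace global statistics [9], [10]. The corresponding role of public randomness for minimum cuts is described in [11, Ch. 22]. Theorem 1 allows unbounded degrees and treats two conflicting objectives. Hutchcroft, Rospuskova, and Tamuz [12] showed that local coordination with unbiased choices is inefficient on non-amenable graphs, and Peretz and Kraizberg [13] sharpened their bound. Theorem 2 does not assume unbiased choices, and its constant is optimal for every $M$.

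## II. Preliminaries

### A. Graphical coordination games

There are $N\ge3$ agents on a connected undirected graph $G$, each choosing a convention $a_i\in\{x,y\}$. Fix the payoff gain $\alpha_{\rm sys}>0$ and write $s:=1+\alpha_{\rm sys}$. An edge pays each of its endpoints
$$V(x,x)=s,\qquad V(y,y)=1,\qquad V(x,y)=V(y,x)=0 .$$
The welfare $W(a)$ is the sum of all payoffs.

### B. Models of adversarial influence

We use the two attacks of [1]. A *broad attack* gives each agent one additional neighbor, an imposter that always plays $x$ or always plays $y$. Edges to imposters do not count toward $W$. A *focused attack* fixes the actions of a nonempty strict subset of the agents. All edges count toward $W$, and the optimal welfare is taken over profiles that respect the fixed actions.

We call imposters and fixed agents *constant nodes*, and all other agents *free*. The *perceived network* is the graph on all free and constant nodes.

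### C. Log-linear learning with randomized gains

In [1], the agents run log-linear learning with a perceived gain $\alpha\ge\alpha_{\rm sys}$. Risk is the fraction of optimal welfare lost in the worst stochastically stable state. Define
$$b_0=1-\frac1s,\quad f_0=1-\frac{2s}5,\qquad b_\ell=1-\frac{\ell}{(\ell+1)s},\quad f_\ell=1-\frac{(\ell+1)s}{2\ell+1}\quad(\ell\ge1).$$

**Fact 1** ([1, Theorems 1–3]). *The worst-case broad risk $R_{\rm b}^*(\alpha)$ equals $b_\ell$ on $(\frac{\ell-1}{\ell},\frac{\ell}{\ell+1}]$, equals $b_0$ on $[1,\frac32]$, and vanishes for $\alpha>\frac32$. The worst-case focused risk is $R_{\rm f}^*(\alpha)=1-\frac{s}{1+\alpha}$. If finitely many gains $\alpha_{\rm sys}\le\alpha_1<\alpha_2<\cdots$ are used with probabilities $p_1,p_2,\dots$, the worst-case expected risks are*
$$\max_j\Big(\sum_{i\le j}p_i\Big)R_{\rm b}^*(\alpha_j)\qquad\text{and}\qquad\max_j\Big(\sum_{i\ge j}p_i\Big)R_{\rm f}^*(\alpha_j).$$

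Only Theorem 4 relies on this fact.

## III. Operator strategies and worst-case risks

We compare a weakly informed operator with a fully centralized one.

**Definition 1.** In a *$(T,M)$-algorithm*, the operator announces a signal $\xi\in\{1,\dots,M\}$, drawn from a distribution of its choice independently of the attack. In each round $t=1,\dots,T$, all free agents choose actions simultaneously by a common rule. The rule may use $\xi$, private randomness, and the numbers of neighbors (imposters included) that played $x$ and $y$ in each earlier round. The outcome is the profile played in round $T$.

The rule may depend on $\alpha_{\rm sys}$ but not on the network. The case $M=1$ is the absence of a signal. Welfare before round $T$ is not counted.

**Definition 2.** A *planner* observes the perceived network, including which nodes are constant and what they play. It selects a random profile for the free agents. It is not told whether the constant nodes are imposters or fixed agents.

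A strategy of either kind *attains* $(\gamma_{\rm b},\gamma_{\rm f})\in[0,\infty)^2$ if its expected risk
$$1-\frac{\mathbb E\,W(a)}{\max_{a'}W(a')}$$
is at most $\gamma_{\rm b}$ under every broad attack and at most $\gamma_{\rm f}$ under every focused attack, on every graph. Since risks never exceed one, we assume $\gamma_{\rm b},\gamma_{\rm f}\le1$ in the proofs. We consider three regions:

- $\mathcal R^*$ is the set of pairs attained by planners. It is closed, by Lemma 1 below.
- $\mathcal R_M$ is the closure of the set of pairs attained by $(T,M)$-algorithms, over all finite $T$.
- $\mathcal R_{\rm gain}$ is the closure of the set of pairs that bound the two risks in Fact 1 for some randomized gain.

A planner can simulate any distributed algorithm, for any length of time. Hence $\mathcal R_M$ and $\mathcal R_{\rm gain}$ are contained in $\mathcal R^*$.

## IV. Fundamental tradeoffs between risk, security, and speed

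The following constant appears throughout:
$$\kappa:=\frac{1+s}{4s}=\frac{2+\alpha_{\rm sys}}{4(1+\alpha_{\rm sys})}\in\Big(\frac14,\frac12\Big).$$

### A. Matching a planner in bounded time

**Theorem 1.** *Let $(\gamma_{\rm b},\gamma_{\rm f})\in\mathcal R^*$, $M\ge1$, and $\varepsilon\in(0,1)$. There is a $(T,M)$-algorithm with $T=O((s/\varepsilon)^{10})$ that attains*
$$\Big(\gamma_{\rm b}+\frac\kappa M+\varepsilon,\ \ \gamma_{\rm f}+\frac\kappa M+\varepsilon\Big).$$
*Consequently, $\mathcal R^*$ is the closure of $\bigcup_M\mathcal R_M$.*

The algorithm is explicit and is given in Section V. It takes the two target risks as parameters and needs no description of a planner that attains them.

A planner has two advantages over local agents. One agent with no constant neighbor, anywhere in the graph, tells it that the attack is focused. It can also offset a loss in one region against a surplus in a distant one. Theorem 1 shows that neither advantage improves the worst-case tradeoff.

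### B. The value of public randomness

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C=C(s,\varepsilon)$ such that every $(T,M)$-algorithm has expected risk at least $(\kappa-\varepsilon)/M$ under some focused attack on a graph with at most $C^T$ agents. This remains true if free agents may send arbitrary messages to individual neighbors in every round.*

The proof is in Section VI. The size bound shows that the obstruction persists for deadlines of $o(\log N)$ rounds on networks with at most $N$ agents.

A planner that treats all constant nodes as real attains $(1,0)$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *For all $\alpha_{\rm sys}>0$ and $M\ge1$, the smallest focused risk in $\mathcal R_M$ is exactly $\kappa/M$.*

### C. Explicit tradeoffs

**Theorem 3.** *Let $M\ge1$ and $\gamma_{\rm f}\ge(1-\alpha_{\rm sys})/2$. Then $(\gamma_{\rm b},\gamma_{\rm f})\in\mathcal R_M$ if and only if*
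$$\gamma_{\rm f}\ge\frac\kappa M\qquad\text{and}\qquad\gamma_{\rm f}\ge\max\{f_0,0\}\Big(1-\frac{\gamma_{\rm b}}{b_0}\Big).\tag{1}$$
*The pair belongs to $\mathcal R^*$ if and only if the second inequality holds. In particular, (1) describes all of $\mathcal R_M$ when $M=1$ or $\alpha_{\rm sys}\ge1$.*

For example, if $\alpha_{\rm sys}=1/4$ and there is no signal, the tradeoff is $\gamma_{\rm f}\ge\max\{0.45,\ 0.5-2.5\gamma_{\rm b}\}$. If $\alpha_{\rm sys}\ge(\sqrt{65}-1)/16\approx0.44$, then $\kappa\ge f_0$. In that case a bounded-time operator without a signal obtains full security against broad attacks at no further cost.

The last result compares planners with the designs of [1].

**Theorem 4.** *If $(\gamma_{\rm b},\gamma_{\rm f})\in\mathcal R^*$, then $\big(2\gamma_{\rm b},(2+\alpha_{\rm sys})\gamma_{\rm f}\big)\in\mathcal R_{\rm gain}$. As $\alpha_{\rm sys}\to0$, the second factor cannot be replaced by a constant below $2$, even if the first is replaced by a larger constant.*

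Thus the tradeoff found in [1] binds every algorithm up to these factors, although tuning the gain is not optimal in general.

**Remark 1.** For $\gamma_{\rm f}<(1-\alpha_{\rm sys})/2$, we do not have a closed form for $\mathcal R^*$, or for $\mathcal R_M$ with general $M$. Theorems 1, 2, and 4 hold in this range as well.

## V. Proof of Theorem 1: Matching a planner

We first replace lotteries over profiles by vectors of probabilities. The agents compute such a vector by gradient play, with each agent keeping its own price for each risk. The signal is used only to turn probabilities into actions.

### A. Relevant notation

The *view* of an attack consists of the graph $H$ induced on the free agents, together with the numbers $n_i^x,n_i^y$ of constant neighbors of agent $i$ that play $x$ and $y$. Let $H$ have $n$ nodes, $m$ edges, and degrees $d_i$. Set $D_i=d_i+n_i^x+n_i^y\ge1$ and $D=\sum_iD_i$.

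Identify $x$ with $1$ and $y$ with $0$. For $p,q\in[0,1]$, let
$$v(p,q)=s\min\{p,q\}+1-\max\{p,q\}\in[0,s].$$
This is the Lovász extension [14] of $V$. It is concave, with supergradient $(s,-1)$ if $p<q$, $(-1,s)$ if $p>q$, and the average of the two if $p=q$. For $z\in[0,1]^n$, define
$$B(z)=\sum_{ij\in E(H)}v(z_i,z_j),\qquad F(z)=B(z)+\sum_i\big(sn_i^xz_i+n_i^y(1-z_i)\big).$$

A random profile $a$ with marginals $z$ satisfies $\mathbb EB(a)\le B(z)$ and $\mathbb EF(a)\le F(z)$. Both are equalities if the agents compare their $z_i$ with one common uniform threshold. Hence $F^*:=\max_zF(z)$ is attained at a profile. The two unanimous profiles give
$$F^*\ge F(\mathbf 1)\ge sm,\qquad F^*\ge\tfrac12\big(F(\mathbf 0)+F(\mathbf 1)\big)\ge D/2.\tag{2}$$

Under a broad attack, the risk is $1-\mathbb EB(a)/(sm)$. Under a focused attack, it is at most $1-\mathbb EF(a)/F^*$, because edges between fixed agents add a nonnegative constant to the welfare. Equality holds when there are no such edges.

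A view is *ambiguous* if $H$ is connected, $n\ge3$, and every agent has exactly one constant neighbor. These are precisely the views of broad attacks.

**Lemma 1.** *A pair $(\gamma_{\rm b},\gamma_{\rm f})$ belongs to $\mathcal R^*$ if and only if every ambiguous view admits a vector $z$ with*
$$B(z)\ge(1-\gamma_{\rm b})sm\qquad\text{and}\qquad F(z)\ge(1-\gamma_{\rm f})F^*.\tag{3}$$

*Proof.* Declaring the imposters of a broad attack to be fixed agents gives a focused attack with the same perceived network. A planner uses one lottery for both, and its marginals satisfy (3). Conversely, a planner can apply a common threshold to $z$ on ambiguous views and maximize $F$ on all other views. ∎

### B. Computing with action counts

In round 1 all free agents play $x$, and in round 2 they all play $y$. This reveals $d_i,n_i^x,n_i^y$ to agent $i$. To *announce* an integer in $\{0,\dots,Q\}$, an agent uses $Q$ rounds and plays $x$ in the $t$-th of them exactly when its integer is at least $t$. Every agent then learns the multiset of integers announced by its free neighbors.

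An agent is a *witness* if $n_i^x+n_i^y\ne1$, or if its component of $H$ has at most two agents. Announcing whether $d_i=1$ lets each agent determine whether it is a witness. A broad attack has no witnesses.

We use the standard bound for online gradient ascent [15], with rounded iterates.

**Fact 2.** *Let $L$ be a positive integer, let $u_1\in[0,1]$, and suppose $|g_t|\le K$ for $t=1,\dots,L^2$. Let $u_{t+1}$ be the projection of $u_t+g_t/(KL)$ onto $[0,1]$, and let $\tilde u_t$ be $u_t$ rounded down to a multiple of $1/L$. Then for all $u\in[0,1]$,*
$$L^{-2}\sum_tg_t(u-\tilde u_t)\le2K/L .$$

*Proof.* With $\eta=1/(KL)$, we have $(u_{t+1}-u)^2\le(u_t-u)^2-2\eta g_t(u-u_t)+\eta^2K^2$. Summing gives $\sum_tg_t(u-u_t)\le KL$. Rounding adds at most $K/L$ to each term. ∎

**Lemma 2.** *For every integer $k\ge1$, the agents can compute in $O(k^3)$ rounds a vector $\hat z$, whose entries are multiples of $k^{-3}$, such that $F(\hat z)\ge F^*-2sD/k$. The bound holds on each component of $H$ separately.*

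*Proof.* Each agent runs Fact 2 with $L=k$ and $K=sD_i$, announcing its rounded iterate at every step. It takes $g_t$ to be its coordinate of the supergradient of $F$ at the announced vector. Let $\hat z$ be the average of the announced vectors. Concavity and a sum over the agents give the bound. ∎

The next lemma converts probabilities into actions. Suppose the entries of $z$ are multiples of $1/Q$. Let $\xi$ be uniform on $\{1,\dots,M\}$. Give each agent a threshold $\tau_i$, uniform on $\{1/Q,\dots,1\}$, with the thresholds independent of $\xi$. Agent $i$ plays $x$ exactly when
$$\tau_i\le q_i:=\min\{1,\max\{0,Mz_i-\xi+1\}\}.\tag{4}$$

**Lemma 3.** *Under (4), agent $i$ plays $x$ with probability $z_i$. If $\tau_i$ and $\tau_j$ are the same random variable, then $\mathbb EV(a_i,a_j)=v(z_i,z_j)$. If they are independent, then $\mathbb EV(a_i,a_j)\ge v(z_i,z_j)-s\kappa/M$.*

*Proof.* The average of $q_i$ over $\xi$ is $z_i$. Suppose $z_i\le z_j$. Then $q_i\le q_j$ for every $\xi$, so the average of $v(q_i,q_j)$ is $v(z_i,z_j)$. Given $\xi$, a common threshold yields the expected payoff $v(q_i,q_j)$, while independent thresholds yield
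$$sq_iq_j+(1-q_i)(1-q_j)=v(q_i,q_j)-(1+s)q_i(1-q_j).$$
Finally, $q_i(1-q_j)\le q_i(1-q_i)\le1/4$, and $0<q_i<1$ for at most one value of $\xi$. ∎

### C. Local prices for global guarantees

Fix $(\gamma_{\rm b},\gamma_{\rm f})\in\mathcal R^*$, an integer $k$, and $\hat z$ from Lemma 2. Agent $i$'s share of $F$ is
$$F_i(z)=\tfrac12\sum_{j\sim i}v(z_i,z_j)+sn_i^xz_i+n_i^y(1-z_i),$$
where $j\sim i$ ranges over its neighbors in $H$. Its broad and focused surpluses are
$$S_i^{\rm b}(z)=\tfrac12\sum_{j\sim i}\big(v(z_i,z_j)-(1-\gamma_{\rm b})s\big),\qquad S_i^{\rm f}(z)=F_i(z)-(1-\gamma_{\rm f})F_i(\hat z).$$
Both are concave in $z$ and at most $sD_i$ in absolute value.

Call prices $\lambda,\mu\in[0,1]^n$ *admissible* if $\lambda_i=0$ at every witness. Define
$$\Delta(\lambda,\mu)=\sum_{ij\in E(H)}\big(|\lambda_i-\lambda_j|+|\mu_i-\mu_j|\big),$$
$$\Phi(z,\lambda,\mu)=\sum_i\big(\lambda_iS_i^{\rm b}(z)+\mu_iS_i^{\rm f}(z)\big)+4sk\,\Delta(\lambda,\mu).$$
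This function is concave in $z$ and convex in $(\lambda,\mu)$.

Total variation penalties have been used to enforce consensus [16]. Here the weight $4sk$ does not grow with the graph, and the prices need not approach consensus. The following lemma shows that they need not do so, because the planner's guarantee applies to every region on which they are nearly constant.

**Lemma 4.** *For all admissible $\lambda,\mu$, there is a vector $z$ with $\Phi(z,\lambda,\mu)\ge-2sD/k$.*

*Proof.* For $\theta\in[0,1)$, put $\lambda_i'=\lfloor k\lambda_i+\theta\rfloor/k$ and $\mu_i'=\lfloor k\mu_i+\theta\rfloor/k$. These prices are admissible and lie within $1/k$ of the original ones. Call an edge *broken* if its endpoints have different pairs $(\lambda',\mu')$.

For uniform $\theta$, the expected number of broken edges is at most $k\Delta(\lambda,\mu)$. Fix $\theta$ so that their number $c$ satisfies $c\le k\Delta(\lambda,\mu)$. Deleting the broken edges splits $H$ into connected pieces, on each of which $\lambda'$ and $\mu'$ are constant.

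Regard each piece $P$ as a view, with its own $B_P$, $F_P$, and $m_P$. Apart from the terms on broken edges, its total surpluses are
$$B_P(z)-(1-\gamma_{\rm b})sm_P\qquad\text{and}\qquad F_P(z)-(1-\gamma_{\rm f})F_P(\hat z).$$
We choose $z$ on $P$ according to three cases.

1. If $P$ contains a witness, take $z=\hat z$. The focused surplus is nonnegative, and the broad surplus has price $\lambda'=0$.
2. If $P$ has no witness and at least three agents, it is ambiguous. Take $z$ from Lemma 1. Both surpluses are nonnegative, since $F_P(\hat z)\le F_P^*$.
3. Otherwise, take $z=\hat z$. The focused surplus is nonnegative. The broad surplus is at least $-s$, since $m_P\le1$.

A piece of the third kind meets a broken edge, for otherwise its agents would be witnesses. So there are at most $2c$ such pieces. Each broken edge appears in four surplus terms, each at least $-s/2$. Hence
$$\sum_i\big(\lambda_i'S_i^{\rm b}(z)+\mu_i'S_i^{\rm f}(z)\big)\ge-4sc\ge-4sk\,\Delta(\lambda,\mu).$$
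Replacing $(\lambda',\mu')$ by $(\lambda,\mu)$ changes the left side by at most $2sD/k$. ∎

*Proof of Theorem 1.* Let $k=\lceil128s/\varepsilon\rceil$. The agents compute and announce $\hat z$. They then perform simultaneous ascent in $z$ and descent in $(\lambda,\mu)$ on $\Phi$, using Fact 2 with $L=k^2$ and $K=5skD_i$. Witnesses keep $\lambda_i=0$.

At step $t$, each agent announces its rounded triple $(z_i^t,\lambda_i^t,\mu_i^t)$, and gradients are evaluated at the announced point. The multiset of its neighbors' triples suffices for an agent to compute its three coordinates. The $z_i$ coordinate is at most $2sD_i$ in absolute value. The other two are at most $sD_i+4skd_i$, so the bound $K$ is valid. There are $k^4$ steps of $O(k^6)$ rounds each.

Let $(\bar z,\bar\lambda,\bar\mu)$ be the average of the announced points. By Fact 2, each of the three blocks of variables has average regret at most $10sD/k$. For all admissible $\lambda,\mu$ and all $z$, we obtain
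$$\begin{aligned}\Phi(\bar z,\lambda,\mu)&\ge\operatorname{avg}_t\Phi(z^t,\lambda,\mu)\\&\ge\operatorname{avg}_t\Phi(z^t,\lambda^t,\mu^t)-20sD/k\\&\ge\operatorname{avg}_t\Phi(z,\lambda^t,\mu^t)-30sD/k\\&\ge\Phi(z,\bar\lambda,\bar\mu)-30sD/k .\end{aligned}$$
Choosing $z$ by Lemma 4 gives
$$\Phi(\bar z,\lambda,\mu)\ge-32sD/k\qquad\text{for all admissible }\lambda,\mu.\tag{5}$$

The prices $(\mathbf 0,\mathbf 1)$ are always admissible. By (5), Lemma 2, and (2),
$$F(\bar z)\ge(1-\gamma_{\rm f})F^*-34sD/k\ge(1-\gamma_{\rm f}-\varepsilon)F^*.$$
Under a broad attack, the prices $(\mathbf 1,\mathbf 0)$ are also admissible, and $D=2m+n\le4m$. Then (5) gives
$$B(\bar z)\ge(1-\gamma_{\rm b}-\varepsilon)sm .$$

In the last round, the agents apply (4) to $\bar z$ with independent thresholds. By Lemma 3, this costs at most $s\kappa m/M$ in each of $B$ and $F$. Since $sm\le F^*$, each risk increases by at most $\kappa/M$. ∎

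## VI. Proof of Theorem 2: The value of public randomness

The adversary moves continuously from an attack that favors $x$ to one that favors $y$. For a fixed signal, either the agents fail to follow the attack, or at some point they are evenly split. On graphs of large degree and girth, an even split leaves about half of the edges miscoordinated. Continuity arguments against local algorithms also appear in [17].

We need the following form of the correlation bound for local rules on trees [18]. A proof is in the Appendix.

**Lemma 5.** *Let $H$ be $d$-regular with girth at least $2T+3$, and let its nodes carry independent random inputs. If each $X_i\in\{0,1\}$ depends only on the inputs within distance $T$ of $i$, then*
$$\sum_{ij\in E(H)}\operatorname{Cov}(X_i,X_j)\le\frac{m}{2\sqrt d}.$$

*Proof of Theorem 2.* Assume $\varepsilon<\kappa$. Choose $d\ge3$ with $(1+s)\big(\frac1{2\sqrt d}+\frac2d\big)\le\varepsilon$, and let $J=2s^2d/(s-1)$. By the Erdős–Sachs theorem [19], there is a connected $d$-regular graph $H$ with girth at least $2T+3$ and at most $4d^{2T+3}$ nodes. Its nodes will be the free agents.

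For $\theta\in[-J,J]$, define a random focused attack as follows. Every node $i$ receives one fixed leaf playing $y$. It also receives $\lfloor|\theta|+\omega_i\rfloor$ *extra* fixed leaves, where the $\omega_i$ are independent and uniform on $[0,1)$. The extra leaves play $y$ if $\theta\ge0$ and $x$ if $\theta<0$. The resulting graph has at most $C^T$ agents for a suitable $C(s,\varepsilon)$, and it has no edge between fixed agents.

Condition on a most likely value of the signal, which has probability at least $1/M$. The input of node $i$ consists of its leaves and its private randomness. If messages are allowed, it also includes a uniformly random numbering of its neighbors. These inputs are independent, and the final action of $i$ depends only on the inputs within distance $T$.

All such neighborhoods in $H$ are isomorphic, so all agents play $x$ with the same probability $\pi(\theta)$. The function $\pi$ is continuous, because the law of the inputs is continuous in total variation.

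Let $h=2\theta/d$ for $\theta\ge0$ and $h=2s|\theta|/d$ for $\theta<0$. Let $q$ be the probability that an agent plays the convention of the extra leaves. The unanimous profiles give
$$\mathbb EF^*/m\ge\max\{s,1+h\}.\tag{6}$$
On an edge of $H$, the expected payoff is $s\pi^2+(1-\pi)^2+(1+s)\operatorname{Cov}(a_i,a_j)$. Each agent has one ordinary leaf and at most $|\theta|+1$ extra leaves. Lemma 5 and $n/m=2/d$ therefore give
$$\mathbb EF(a)/m\le s\pi^2+(1-\pi)^2+hq+\varepsilon.\tag{7}$$

Note that $1-\kappa=\frac{s-1}{4s}+\frac12$. If $\pi(\theta)=1/2$ for some $\theta$, the first three terms of (7) sum to
$$\frac{s-1}4+\frac{1+h}2\le(1-\kappa)\max\{s,1+h\}.$$
Otherwise $\pi$ stays on one side of $1/2$, so $q<1/2$ at one of the endpoints $\theta=\pm J$. There $h\ge4s^2/(s-1)$, and the same terms sum to at most $s+h/2\le(1-\kappa)h$.

In both cases, (6) and (7) yield a $\theta$ for which $\mathbb EF(a)\le(1-\kappa+\varepsilon)\mathbb EF^*$, conditionally on the chosen signal. For the other signals we use $F(a)\le F^*$. Unconditionally,
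$$\mathbb EF(a)\le\Big(1-\frac{\kappa-\varepsilon}M\Big)\mathbb EF^*.$$
Some realization of the attack satisfies the same inequality. ∎

## VII. Proof of Theorems 3 and 4: Explicit tradeoffs

### A. Limits on every planner

**Lemma 6.** *Let $(\gamma_{\rm b},\gamma_{\rm f})\in\mathcal R^*$.*

*(a) If $f_0>0$, then $\gamma_{\rm b}/b_0+\gamma_{\rm f}/f_0\ge1$.*

*(b) If $\ell\ge1$ and $f_\ell>0$, then $2\gamma_{\rm b}/b_\ell+(1+s)\gamma_{\rm f}/f_\ell\ge1$.*

*Proof.* (a) Take a path of three agents whose constant neighbors all play $y$. The possible values of $(B,F)$ are
$$(2s,2s),\quad(2,5),\quad(s,s+1),\quad(1,3),\quad(0,1),\quad(0,2).$$
Since $s<5/2$, we have $F^*=5$. Each of these pairs satisfies
$$\frac{2s-B}{2s-2}+\frac{5-F}{5-2s}\ge1 .$$
Indeed, both terms are nonnegative, and the first two pairs give equality. For the other pairs, the first term is at least one if $s\le2$, and the second is at least one if $s>2$. Taking expectations under the planner's lottery proves (a).

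(b) Take a path of $2\ell+2$ agents, so that $m=2\ell+1$. The first $\ell+1$ agents have a constant $y$ neighbor, and the others have a constant $x$ neighbor. Let $w=s-\frac\ell{\ell+1}$, which lies in $(0,1)$ because $f_\ell>0$.

We claim that $(1-w)B+wF$ is maximized at $\mathbf 1$. Switching the whole path to $y$ decreases it. For any other profile, the maximal runs of $y$-players contribute additively. A run containing $t\le\ell+1$ agents from the first half contributes at most
$$wt-(s-1)(t-1)-s=\frac t{\ell+1}-1\le0 .$$
This proves the claim.

Here $F(\mathbf 1)=sm+s(\ell+1)$. Letting every agent follow its constant neighbor shows that $F^*\ge(1+s)m$. Combining the claim with (3) gives
$$(1-w)sm\,\gamma_{\rm b}+w(1+s)m\,\gamma_{\rm f}\ge w\big(m-s(\ell+1)\big)=w(1-w)(\ell+1).$$
Divide by the right side, and use $b_\ell=w/s$, $f_\ell=(1-w)(\ell+1)/m$, and $m\le2(\ell+1)$. ∎

### B. An algorithm that attains (1)

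Theorem 1 adds the rounding loss $\kappa/M$ to both risks. To avoid this, we let agents far from all witnesses play $x$, and we let agents share thresholds along a forest. The rounding loss saved on the forest pays for the bias toward $x$.

Let $\Gamma=\max\{0,2-s\}$. A *$y$-tree* is a view in which $H$ is a tree and every agent has $(n_i^x,n_i^y)=(0,1)$.

**Lemma 7.** *Consider a connected view, of any size, in which every agent has exactly one constant neighbor. If it is not a $y$-tree, then $F^*-F(\mathbf 1)\le\Gamma\min\{n,m\}$. If it is a $y$-tree, then $F^*=\max\{sm,2m+1\}$, so that $F^*-F(\mathbf 1)\le\Gamma m+1$.*

*Proof.* Let $Y$ be the set of $y$-players in a profile $a$, and let $e$ be the number of edges of $H$ that meet $Y$. Then $F(a)-F(\mathbf 1)\le|Y|-(s-1)e$. By connectivity, $e\ge|Y|$ unless $H$ is a tree and $a=\mathbf 0$. When $e\ge|Y|$, the difference is at most $\Gamma|Y|\le\Gamma\min\{n,m\}$. In the exceptional case it equals $(2-s)m+1-(1+s)\sum_in_i^x$. Both assertions follow. ∎

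*Proof of Theorem 3.* Necessity follows from Theorem 2 and Lemma 6(a). For sufficiency, assume (1). The hypothesis $\gamma_{\rm f}\ge1-s/2$ gives
$$(1-\gamma_{\rm f})\Gamma\le\gamma_{\rm f}s.\tag{8}$$
Fix a large integer $k$. The algorithm has three stages, whose lengths depend only on $k$.

*Stage 1: probabilities.* The agents compute $\hat z$ from Lemma 2. Let $\delta_i\in[0,\infty]$ be the distance in $H$ from $i$ to the nearest witness. By flooding for $k^3$ rounds, agent $i$ obtains
$$\rho_i=\min\{1,\delta_i/k^3\},\qquad z_i=\rho_i+(1-\rho_i)\hat z_i .$$

*Stage 2: thresholds.* Each agent becomes a seed with probability $1/k$, and the seeds draw independent thresholds with $Q=k^6$. In each of $k^2$ steps, the agents announce their thresholds, if they have one. An agent without one copies from a uniformly random neighbor that has one, if there is such a neighbor. This requires only the multiset of announcements. At the end, the remaining agents draw their own thresholds. The default action is given by (4).

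*Stage 3: small $y$-trees.* Call a component of $H$ *special* if it is a $y$-tree with $3\le n\le k$ and $2m+1>sm$. Let $p$ be $\min\{1,\gamma_{\rm b}/b_0\}$ rounded down to a multiple of $1/k$. With probability $p$, all agents of a special component play $y$ instead of their default actions.

This stage is implemented by peeling leaves. In each of $k$ steps, every remaining agent with at most one remaining free neighbor leaves. On leaving, it announces one plus the sum of the sizes previously announced to it. It announces "void" instead if this number exceeds $k$, if it has heard "void", or if $(n_i^x,n_i^y)\ne(0,1)$.

An agent that leaves with no neighbor remaining afterward is one of the last one or two agents of a tree component. From the announcements, it knows whether the component is special. The last agents announce uniform residues modulo $k$, use their sum to run the lottery, and flood the result for $k$ rounds.

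It suffices to analyze each component of $H$ separately, so assume that $H$ is connected.

*Components without a witness.* This case includes every broad attack. All default actions are $x$. On a special component, the broad risk is $pb_0\le\gamma_{\rm b}$. Since $m\ge2$, its focused risk is at most
$$(1-p)\Big(1-\frac{sm}{2m+1}\Big)\le(1-p)f_0\le\gamma_{\rm f}+\frac1k .$$

On any other component, the broad risk is zero. If it is not a $y$-tree, then Lemma 7, (8), and $F(\mathbf 1)\ge sm$ give $F(\mathbf 1)\ge(1-\gamma_{\rm f})F^*$. If it is a $y$-tree, then either $\mathbf 1$ is optimal or $m\ge k$. In the latter case the same argument gives
$$F(\mathbf 1)\ge(1-\gamma_{\rm f})F^*-1\ge(1-\gamma_{\rm f}-1/k)F^*.$$

*Components with a witness.* Only the focused risk matters here. For $r=1,\dots,k^3$, let $U_r=\{i:\delta_i\ge r\}$, and let $c_r$ be the number of edges of $H$ that leave $U_r$. Let $z^{(r)}$ equal $1$ on $U_r$ and $\hat z$ elsewhere. Then
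$$\operatorname{avg}_rz^{(r)}=z,\qquad\operatorname{avg}_r|U_r|=\sum_i\rho_i,\qquad\operatorname{avg}_rc_r\le m/k^3.$$

Let $g_r=F_{U_r}(\hat z)-F_{U_r}(\mathbf 1)$, computed in the view induced on $U_r$. That view has at most $c_r$ components, so Lemma 7 gives
$$g_r\le\Gamma|U_r|+c_r .$$
Evaluating $F$ at the vector equal to $\hat z$ on $U_r$ and to $1$ elsewhere gives
$$g_r\le F^*-sm+sc_r .$$
Combining these bounds with weights $1-\gamma_{\rm f}$ and $\gamma_{\rm f}$, and using (8), we obtain
$$g_r\le\gamma_{\rm f}F^*-\gamma_{\rm f}s(m-|U_r|)+2sc_r .$$
Moreover, $F(z^{(r)})\ge F(\hat z)-g_r-sc_r$. Concavity and Lemma 2 now give
$$F(z)\ge(1-\gamma_{\rm f})F^*+\gamma_{\rm f}s\Big(m-\sum_i\rho_i\Big)-\frac{2sD}k-\frac{3sm}{k^3}.\tag{9}$$

We claim that the expected number of edges used for copying in Stage 2 is at least $\sum_i\rho_i-2n/k$. If $n<k^2$, this is immediate because every $\rho_i\le1/k$. Otherwise, each agent has at least $k^2$ agents within distance $k^2$. It fails to copy only if it is a seed or none of these agents is a seed. This has probability at most $1/k+(1-1/k)^{k^2}\le2/k$, which proves the claim.

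Given the forest of copying edges, any two thresholds are either the same random variable or independent. By Lemma 3 and $\kappa/M\le\gamma_{\rm f}$,
$$\mathbb EF(a)\ge F(z)-\gamma_{\rm f}s\Big(m-\sum_i\rho_i+\frac{2n}k\Big).$$
Together with (9), $2m\le D$, $n\le D$, and (2), this yields
$$\mathbb EF(a)\ge(1-\gamma_{\rm f})F^*-6sD/k\ge(1-\gamma_{\rm f}-12s/k)F^*.$$

Letting $k\to\infty$ shows that $(\gamma_{\rm b},\gamma_{\rm f})\in\mathcal R_M$. The statement for $\mathcal R^*$ follows by letting $M\to\infty$, since $\mathcal R^*$ is closed.

Finally, the hypothesis on $\gamma_{\rm f}$ is vacuous when $s\ge2$. When $M=1$, it follows from the necessary condition $\gamma_{\rm f}\ge\kappa$, because
$$\kappa-\Big(1-\frac s2\Big)=\frac{(2s-1)(s-1)}{4s}>0.\qquad∎$$

### C. Comparison with randomized gains

The following description is a consequence of Fact 1 and is derived in the Appendix.

**Fact 3.** *A pair belongs to $\mathcal R_{\rm gain}$ if and only if $\gamma_{\rm b}/b_\ell+\gamma_{\rm f}/f_\ell\ge1$ for every $\ell\ge0$ with $f_\ell>0$.*

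*Proof of Theorem 4.* The first assertion follows from Lemma 6 and Fact 3.

For the second, consider the planner that selects the unanimous profile with the larger $F$ on ambiguous views, and maximizes $F$ on all other views. Its broad risk is at most $b_0$. On an ambiguous view it obtains $F\ge m+n/2$. If no unanimous profile is optimal, then an optimal profile has a miscoordinated edge, so $F^*\le s(m-1+n)$. Since $n\le m+1$, this planner attains $\big(b_0,\,1-\frac3{4s}\big)$, which tends to $(0,\frac14)$ as $s\to1$.

On the other hand, fix $C$ and suppose $(Cb_0,\gamma_{\rm f})\in\mathcal R_{\rm gain}$. For each fixed $\ell\ge1$ and $s$ close to $1$, Fact 3 gives $\gamma_{\rm f}\ge f_\ell(1-Cb_0/b_\ell)$. This bound tends to $\ell/(2\ell+1)$. As $\ell$ is arbitrary, $\liminf_{s\to1}\gamma_{\rm f}\ge\frac12$. ∎

## VIII. Summary

We studied the risk-security tradeoff of [1] over all algorithms and under a deadline. With a sufficiently rich public signal, agents that observe only action counts can approach every worst-case guarantee of a centralized planner, in a time independent of the network. With $M$ signal values, the least focused risk is exactly $\kappa/M$. Operator randomization, which improves the long-run tradeoff in [1], is thus necessary for small focused risk in bounded time. Our algorithms rely on synchronous rounds, memory, and adversarial nodes that never change their actions. A closed form for the planner's frontier at focused risks below $(1-\alpha_{\rm sys})/2$ remains open.

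## Appendix

*Proof of Lemma 5.* Use the Hoeffding decomposition [20] to write $X_i-\mathbb EX_i=\sum_{A\ne\varnothing}X_{i,A}$, where $A$ ranges over sets of nodes. Terms with different sets $A$ are orthogonal. Moreover, $X_{i,A}=0$ unless every node of $A$ is within distance $T$ of $i$.

Fix $A$ and a node $u\in A$. All $i$ with $X_{i,A}\ne0$ lie in the ball of radius $T$ around $u$, which induces a tree. Root this tree at $u$. For a parent $i$ and a child $j$,
$$\mathbb E[X_{i,A}X_{j,A}]\le\frac1{2\sqrt d}\mathbb EX_{i,A}^2+\frac{\sqrt d}2\mathbb EX_{j,A}^2 .$$
Each node has at most $d$ children and at most one parent. Summing over edges and then over $A$ gives
$$\sum_{ij\in E(H)}\operatorname{Cov}(X_i,X_j)\le\sqrt d\sum_i\operatorname{Var}X_i\le\frac{\sqrt d\,n}4=\frac m{2\sqrt d}.\qquad∎$$

*Proof of Fact 3.* Let $\theta_0=3/2$ and $\theta_\ell=\ell/(\ell+1)$ for $\ell\ge1$. Suppose $f_\ell>0$, and let $P$ be the probability that the gain is at most $\theta_\ell$. By Fact 1, the two risks are at least $Pb_\ell$ and $(1-P)f_\ell$. This proves necessity.

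Conversely, define the nondecreasing function $P(\alpha)=\min\{1,\gamma_{\rm b}/R_{\rm b}^*(\alpha)\}$ for $\alpha\le3/2$, with $P(\alpha)=1$ for $\alpha>3/2$. If $\alpha_{\rm sys}<\alpha\le3/2$, then $R_{\rm b}^*(\alpha)=b_\ell$ and $0<R_{\rm f}^*(\alpha)\le f_\ell$ for some $\ell$. The assumed inequalities therefore give
$$(1-P(\alpha))R_{\rm f}^*(\alpha)\le\gamma_{\rm f}\qquad\text{for all }\alpha\ge\alpha_{\rm sys}.$$
Use the gains $\alpha_{\rm sys}+j\eta$, for $j=0,1,\dots$, up to the first one above $3/2$, with cumulative probabilities given by $P$. Since $R_{\rm f}^*$ is $1$-Lipschitz, Fact 1 bounds the risks by $\gamma_{\rm b}$ and $\gamma_{\rm f}+\eta$. Let $\eta\to0$. ∎
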